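\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\mats}{\mathcal{P}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\mon}{\mathcal{B}}
\newcommand{\emon}{\widetilde{\mathcal{B}}}
\newcommand{\mmon}{\mathcal{M}}
\newcommand{\emmon}{\widetilde{\mathcal{M}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\val}{\underline{\mathrm{val}}}
\newcommand{\edge}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof That the Belief Monoid Decides\\
Maxmin Reachability in Leaktight Half-Blind Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

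\begin{abstract}
In a half-blind stochastic game the maximizer commits to a finite word of
actions, and the minimizer responds with full knowledge of the play. Kelmendi
and Gimbert showed that, for leaktight games, their belief monoid algorithm
decides whether the maximizer can end in a final state with probability
arbitrarily close to $1$. We give a short proof of this theorem, for the same
algorithm and the same class of games. It uses neither factorization forests
nor decomposition trees. The only result we quote without proof is Ramsey's
theorem for triangles.
\end{abstract}

\section{Introduction}

A controller that receives no feedback and tosses no coins can only fix a
sequence of actions in advance. Half-blind stochastic games model such a
controller, the maximizer, facing both chance and a perfectly informed
adversary, the minimizer. The maxmin reachability problem asks whether
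suitable sequences lead to a final state with probability arbitrarily close to
$1$, whatever the adversary does.

Without an adversary this is the value $1$ problem for probabilistic automata,
which is undecidable~\cite{GO10}. Fijalkow, Gimbert and Oualhadj solved it for
\emph{leaktight} automata by means of a finite structure, the Markov
monoid~\cite{FGO12,FGKO15}. Kelmendi and Gimbert~\cite{KG16} extended this to
games. They introduced the belief monoid, whose elements are subsets of the
Markov monoid. Their main theorem says that a search through this monoid
decides maxmin reachability for leaktight half-blind games.

\textbf{Our results.} We give a simpler proof of that theorem
(Theorem~\ref{thm:main}). We do not try to match each member of an element
$\bu$ of the extended belief monoid with a strategy. We follow just two
summaries of $\bu$. Its \emph{graph} lists the moves that the minimizer can
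make with non-negligible probability, and its \emph{type} lists the exact
supports that she can produce. The proof has three steps.
\begin{enumerate}
\item In a leaktight game, iteration has a simple effect on the graph. It
  keeps the moves that pass through a \emph{stable} state, which is one near
  which the minimizer can wait as long as she likes.
\item Whether she can wait during a word depends only on the type of that
  word. We can therefore bound probabilities on a word $xvx'$ from below with
  no quantitative information about $v$. Since $v$ need not be decomposed, a
  single induction gives a lower bound for all words. This is completeness.
\item The same lower bound, applied without an adversary, shows that repeating
  a suitable word drives the play through a stable state. This is soundness.
\end{enumerate}

\textbf{Comparison with previous work.} The proof in~\cite{KG16} is the only
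earlier one we know. Following~\cite{Sim94,Col13,FGO12}, it obtains
$k$-decomposition trees of bounded height from Simon's factorization forest
theorem~\cite{Sim90}, Green's relations and stabilisation identities for the
belief monoid. Its soundness part lets $k$ grow, extracts subsequences of
strategies, and runs two inductions on trees, one for lower and one for upper
bounds. Its completeness part runs a third, and flattens nested iterations.
All of this disappears here. Our intermediate statements are coarser than
those of~\cite{KG16}, which concern individual members of $\bu$, but the final
theorem is the same.

Several ingredients are borrowed. The estimate in Lemma~\ref{lem:wait} adapts
the one made at iteration nodes in~\cite{FGO12,KG16}.
Corollary~\ref{cor:single}, which we reprove, is the lower bound lemma
of~\cite{FGO12} without its explicit constant. Choosing the number of
repetitions before the precision, as in Lemma~\ref{lem:realize}, also comes
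from~\cite{FGO12}. The proof of Theorem~\ref{thm:lower} uses devices familiar
from proofs of Simon's theorem (see~\cite{Kuf07,Col13,Boj20}): minimal factors,
colouring of cuts, and the stability property of finite monoids. Stable states
are modelled on end components of Markov decision processes~\cite{dA97}.

\textbf{Outline of the paper.} Sections~\ref{sec:games} and~\ref{sec:monoid}
recall the games and the algorithm. Section~\ref{sec:leaks} introduces stable
states, Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:correct} deduces the theorem.

\section{Half-Blind Games and Maxmin Reachability}
\label{sec:games}

A \emph{half-blind game} $G$ has finite nonempty sets of states $S_1,S_2$ and
of actions $A_1,A_2$, the index being $1$ for the maximizer and $2$ for the
minimizer. Its transition function $p$ assigns a distribution on $S_2$ to each
pair in $S_1\times A_1$, and a distribution on $S_1$ to each pair in
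$S_2\times A_2$. We write $Q=S_1$, and fix an initial state $s_0\in Q$ and a
set of final states $F\subseteq Q$.

A strategy of the maximizer is a word $w\in A_1^*$. In each round he plays the
next letter of $w$, and then the minimizer plays. Her strategy $\tau$ may be
randomized and may depend on the whole history, including the current state.
Let $\PP_s^{w,\tau}(D)$ be the probability that the play from $s$ is in
$D\subseteq Q$ after the last round. The \emph{maxmin reachability problem}
asks whether
\[
  \val(s_0)=\sup_{w}\inf_{\tau}\PP_{s_0}^{w,\tau}(F)
\]
equals $1$.

A letter $a$ and a \emph{rule} $\delta:S_2\to A_2$ determine a stochastic
matrix on $Q$,
\[
  P^{a,\delta}(s,t)=\sum_{q\in S_2}p(s,a)(q)\cdot p(q,\delta(q))(t).
\]
For $w=a_1\cdots a_n$, let $\mats(w)$ be the set of all products
$P^{a_1,\delta_1}\cdots P^{a_n,\delta_n}$. Each of them is the outcome of a
strategy against $w$, and $\mats(uv)=\mats(u)\mats(v)$. We write
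$P(s,D)=\sum_{t\in D}P(s,t)$. The usual backward induction shows that these
matrices are all we need.

\begin{lemma}
\label{lem:backward}
For every word $w$ and every $D\subseteq Q$ there is a single $P\in\mats(w)$
such that $P(s,D)=\sup_\tau\PP_s^{w,\tau}(D)$ for all $s\in Q$.
\end{lemma}
\begin{proof}
Choose $\delta_n,\dots,\delta_1$ in this order. Let $\delta_i(q)$ maximize the
probability of ending in $D$ from $q$ in round $i$, given that
$\delta_{i+1},\dots,\delta_n$ are used afterwards. By downward induction on
$i$, the rules $\delta_i,\dots,\delta_n$ are optimal after every history of
$i-1$ rounds.
\end{proof}

\section{The Belief Monoid Algorithm}
\label{sec:monoid}

\subsection{The Monoids and the Algorithm}

The definitions in this subsection are those of~\cite{KG16}. We view binary
matrices as relations on $Q$, multiplied by composition. We write
$s\edge{U}t$ for $(s,t)\in U$, and $sU$ or $CU$ for the set of successors of a
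state $s$ or of a set $C$. All relations in the monoids below are
\emph{total}: every state has a successor.

Let $E$ be total and idempotent. A state $r$ is \emph{$E$-recurrent} if
$r\edge{E}t$ implies $t\edge{E}r$. The \emph{iteration} of $E$ is
\[
  E^\#=\{(s,r)\in E \mid r\text{ is $E$-recurrent}\}.
\]
As $E$ is transitive, the recurrent states are those in its bottom strongly
connected components. So every state has a recurrent successor, while a
recurrent state is its own successor and has only recurrent successors. In
particular $E^\#$ is total and $EE^\#E=E^\#$.

We also use pairs $(U,\tU)$ of total relations with $U\subseteq\tU$. They are
multiplied componentwise, and an idempotent pair is iterated by
$(E,\tE)^\#=(E^\#,\tE)$. Let $\langle\cdot\rangle$ denote closure under
product and iteration of idempotents. For sets of relations, or sets of pairs,
put
\[
  \bu\bv=\{XY\mid X\in\bu,\ Y\in\bv\},\qquad
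  \be^\#=\big\langle\{XY^\#Z\mid X,Y,Z\in\be,\ Y^2=Y\}\big\rangle,
\]
where $\be^\#$ is defined only when $\be^2=\be$.

\begin{definition}
Let $\mathbf{1}$ be the identity relation, and let
$B^{a,\delta}=\supp P^{a,\delta}$ be the set of positions of the positive
entries of $P^{a,\delta}$. The \emph{Markov monoid} $\mmon$ is generated from
these relations by product and iteration. The \emph{belief monoid} $\mon$ is
generated in the same way from $\{\mathbf{1}\}$ and the sets
$\mathbf{a}=\{B^{a,\delta}\mid\delta\text{ a rule}\}$, $a\in A_1$. The
\emph{extended} monoids $\emmon$ and $\emon$ are obtained by starting from the
pairs $(\mathbf{1},\mathbf{1})$ and $(B^{a,\delta},B^{a,\delta})$ instead.
\end{definition}

The \emph{belief monoid algorithm} computes the finite set $\mon$. It accepts
if $\mon$ contains a \emph{reachability witness}, that is, an element $\bu$
with $s_0U\subseteq F$ for all $U\in\bu$.\footnote{The unit $\{\mathbf{1}\}$
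belongs to $\mon$ by the definition in~\cite{KG16}, although the pseudocode
there does not list it. It matters only when $s_0\in F$, in which case the
empty word wins.}

\subsection{Graphs and Types}

Let $\types$ be the finite monoid of all sets of relations on $Q$. The
\emph{graph} of $\bu\in\emon$, its \emph{type}, and the \emph{type} of a word
$w$ are, respectively,
\begin{gather*}
  R_\bu=\bigcup_{(U,\tU)\in\bu}U,\qquad
  \sigma(\bu)=\{\tU\mid (U,\tU)\in\bu\}\in\types,\\
  \sigma(w)=\{\supp P\mid P\in\mats(w)\}\in\types.
\end{gather*}
All three maps preserve products. In particular, if $\be$ is idempotent then
$R_\be$ is transitive and $\sigma(\be)$ is closed under product.

Every element $m$ of a finite monoid has an idempotent positive power
$m^\omega$. We need one more standard source of idempotents.

\begin{lemma}
\label{lem:ramsey}
For every finite monoid $M$ there is a number $N=N(M)$ such that every
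sequence $m_1,\dots,m_N$ in $M$ has two adjacent nonempty intervals whose
products are the same idempotent.
\end{lemma}
\begin{proof}
Colour each pair $i<j$ in $\{0,\dots,N\}$ by $m_{i+1}\cdots m_j$. By Ramsey's
theorem~\cite{Ram30}, if $N$ is large enough in terms of the number of
colours, there are $i<j<k$ whose three pairs have the same colour $e$. Then
$ee=e$.
\end{proof}

\begin{lemma}
\label{lem:basic}
The following hold in every half-blind game.
\begin{enumerate}
\item[(a)] $\sigma(\be^\#)=\sigma(\be)$ for every idempotent $\be\in\emon$.
\item[(b)] $\emmon$ is the union of the elements of $\emon$.
\item[(c)] The algorithm accepts if and only if $s_0R_\bu\subseteq F$ for some
  $\bu\in\emon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Iteration does not change second components, and $\sigma(\be)$ is closed
under product, so $\sigma(\be^\#)\subseteq\sigma(\be)$. Conversely,
$\be=\be^{N+2}$ with $N=N(\emmon)$. Applying Lemma~\ref{lem:ramsey} to the
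middle $N$ factors, we write any member of $\be$ as $XYZ$ with $X,Y,Z\in\be$
and $Y$ idempotent. It has the same second component as $XY^\#Z\in\be^\#$.

(b) The union lies in $\emmon$, contains its generators and is closed under
product. If $Y\in\bu$ is idempotent, then $Y\in\bu^\omega$ and
$Y^\#=YY^\#Y\in(\bu^\omega)^\#$. So the union is closed under iteration too.

(c) Let $\pi$ erase second components. It suffices to show that
$\pi(\emon)=\mon$. The map $\pi$ preserves generators, products, and
iterations of pairs. Moreover idempotents lift: if $\pi(X)$ is idempotent, it
is the image of the idempotent $X^\omega$. Hence $\pi$ commutes with
$\langle\cdot\rangle$, and $\pi(\be^\#)=\pi(\be)^\#$ for idempotent $\be$. This
gives $\pi(\emon)\subseteq\mon$. Likewise, if $\pi(\bu)$ is idempotent, its
iteration is $\pi((\bu^\omega)^\#)$. So $\pi(\emon)$ is closed under both
operations, and equals $\mon$.
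\end{proof}

\section{Leaks and Stable States}
\label{sec:leaks}

\begin{definition}[\cite{KG16}]
An idempotent pair $(E,\tE)$ is a \emph{leak} if $(r,r')\in\tE\setminus E$ for
some $E$-recurrent states $r,r'$. A game is \emph{leaktight} if no element of
$\emon$ contains a leak.
\end{definition}

By Lemma~\ref{lem:basic}(b), a game is leaktight exactly when $\emmon$
contains no leak.

\begin{definition}
Let $\be\in\emon$ be idempotent. A state $r$ is \emph{stable} for $\be$ if
there are a set $C\subseteq Q$ and a relation $\tU\in\sigma(\be)$ such that
\[
  r\in C,\qquad C\tU\subseteq C,\qquad
  q\edge{R_\be}r\ \text{ for all }q\in C.
\]
\end{definition}

Informally, the minimizer can keep the play in $C$ with certainty, and can
return to $r$ from anywhere in $C$. Note that a stable state satisfies
$r\edge{R_\be}r$. The leaktight hypothesis enters our proof only through the
next lemma.

\begin{lemma}
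\label{lem:stable}
Let the game be leaktight, let $\be\in\emon$ be idempotent, and put $R=R_\be$.
\begin{enumerate}
\item[(a)] Let $(E,\tE)\in\emmon$ be idempotent, with $E\subseteq R$ and
  $\tE\in\sigma(\be)$. Then every $E$-recurrent state is stable for $\be$.
\item[(b)] $R_{\be^\#}=\{(s,t)\mid s\edge{R}r\edge{R}t
  \text{ for some $r$ stable for }\be\}$.
\end{enumerate}
\end{lemma}

The pair in (a) need not belong to $\be$. This freedom is what keeps the
soundness proof short.

\begin{proof}
(a) Let $r$ be $E$-recurrent and take $C=r\tE$. Then $r\in C$ and
$C\tE\subseteq C$. Given $q\in C$, choose an $E$-recurrent $r'$ with
$q\edge{E}r'$. Then $r\edge{\tE}r'$, and so $r\edge{E}r'$ because there is no
leak. Since $r$ is recurrent we get $q\edge{E}r'\edge{E}r$, hence
$q\edge{R}r$.

(b) Call the right-hand side $T$. By (a), $T$ contains the first component of
every generator $XY^\#Z$ of $\be^\#$. Since $T$ is transitive and iteration
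only removes edges, $R_{\be^\#}\subseteq T$.

Conversely, let $s\edge{R}r\edge{R}t$, where $C$ and $\tU$ show that $r$ is
stable. Take a member of $\be$ with second component $\tU$, and let
$Y=(E,\tE)\in\be$ be its idempotent power. Choose $r'$ with $r\edge{E^\#}r'$.
As $E^\#\subseteq\tE$ and $\tE$ is a power of $\tU$, we have $r'\in C$. Thus
$r'\edge{R}r\edge{R}t$, which gives
\[
  s\edge{R}r\edge{E^\#}r'\edge{R}t.
\]
So $(s,t)$ lies in the first component of $XY^\#Z$ for some $X,Z\in\be$.
\end{proof}

\section{A Uniform Lower Bound}
\label{sec:lower}

Let $\nu\in(0,1]$ be the least positive entry of the matrices $P^{a,\delta}$.

\begin{definition}
An element $\bu\in\emon$ \emph{describes} a word $w$ \emph{at cost} $c$ if
$\sigma(\bu)=\sigma(w)$ and, for each $(s,t)\in R_\bu$, some $P\in\mats(w)$
satisfies $P(s,t)\ge\nu^c$. When such a $\bu$ exists, we say that $w$
\emph{costs at most} $c$.
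\end{definition}

\begin{theorem}
\label{thm:lower}
For every leaktight game there is a constant $c$ such that all words cost at
most $c$.
\end{theorem}

The generators of $\emon$ describe the empty word at cost $0$ and the letters
at cost $1$. Costs add: if $\bu,\bv$ describe $u,v$ at costs $c,c'$, then
$\bu\bv$ describes $uv$ at cost $c+c'$, because
$(PP')(s,t)\ge P(s,q)P'(q,t)$. The next lemma lets us skip a factor without
paying for it.

\begin{lemma}
\label{lem:wait}
Let the game be leaktight, and let an idempotent $\be\in\emon$ describe both
$x$ and $x'$ at cost $c$. Then $\be^\#$ describes $xvx'$ at cost $2c$, for
every word $v$ of type $\sigma(\be)$.
\end{lemma}
\begin{proof}
The types agree by Lemma~\ref{lem:basic}(a). Let $(s,t)\in R_{\be^\#}$. By
Lemma~\ref{lem:stable}(b) we have $s\edge{R_\be}r\edge{R_\be}t$ for a stable
state $r$, with its set $C$ and relation $\tU$. The minimizer enters $C$,
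waits there, and then leaves for $t$:
\begin{itemize}
\item Some $P\in\mats(x)$ has $P(s,r)\ge\nu^c$.
\item Some $P'\in\mats(v)$ has support $\tU$, so $P'(r,C)=1$.
\item Every $q\in C$ satisfies $q\edge{R_\be}t$, by transitivity. By
  Lemma~\ref{lem:backward} with $D=\{t\}$, a single $P''\in\mats(x')$ has
  $P''(q,t)\ge\nu^c$ for all $q\in C$.
\end{itemize}
Hence $(PP'P'')(s,t)\ge\nu^{2c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N=N(\emon)$ and $K=|\emon|\cdot|\types|$. The \emph{rank} of a word is
the number of distinct types of its nonempty factors (contiguous subwords). It
is at most $|\types|$. So it suffices to find, by induction on $d$, a bound
$c_d$ on the cost of all words of rank at most $d$. Only the empty word has
rank $0$, so take $c_0=0$. Let $w$ have rank $d+1$, and put $c=c_d+1$.

\medskip\noindent\emph{Cutting.}
Cut $w$ from left to right into \emph{blocks}. Each block is the shortest
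prefix of what is left that has a nonempty factor of type $\sigma(w)$. We stop
at a remainder, possibly empty, that has no such factor. The remainder has
rank at most $d$, and so does each block without its last letter. Thus the
remainder and the blocks cost at most $c$. For each block, fix an element that
describes it at cost $c$.

Group the blocks $N$ at a time, and apply Lemma~\ref{lem:ramsey} to the
elements describing the blocks of each complete group. This gives
\[
  w=y_0\,(x_1x_1')\,y_1\,(x_2x_2')\,y_2\cdots(x_mx_m')\,y_m,\qquad m\ge0,
\]
where $x_i$ and $x_i'$ are nonempty products of blocks, both described at cost
$Nc$ by one idempotent $\be_i$. Each $y_i$ consists of fewer than $2N$ blocks,
followed by the remainder if $i=m$. So it costs at most $2Nc$.

\medskip\noindent\emph{Skipping.}
Colour each $i\in\{1,\dots,m\}$ by the pair $(\be_i,h_i)$, where $h_i$ is the
type of the prefix of $w$ that ends with $x_i$. We claim that if $i\le j$ have
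the same colour, then the factor $z_{ij}$ that runs from the start of $x_i$ to
the end of $x_j'$ costs at most $2Nc$.

This is clear if $i=j$. Otherwise $z_{ij}=x_ivx_j'$, where $v$ starts with
$x_i'$ and ends with $x_j$. Put $e=\sigma(\be_i)$, $g=\sigma(v)$ and
$h=h_i=h_j$. By Lemma~\ref{lem:wait} it is enough to prove that $g=e$. Since
$e$ is idempotent, the definitions give
\[
  he=h,\qquad hg=h,\qquad eg=g.
\]
The word $x_i$ contains a block, hence a factor of type $\sigma(w)$, and $w$
has a prefix of type $h$. So there are $\alpha,\beta\in\types$ with
$e=\alpha h\beta=(\alpha h)e\beta$. Choose $k\ge1$ such that $f=(\alpha h)^k$
is idempotent. Repeated substitution gives $e=fe\beta^k$, whence $fe=e$. But
the product $f$ ends with $h$, so $fe=f$ and $fg=f$. Therefore $e=f$, and
$g=eg=fg=f=e$. This proves the claim.

\medskip\noindent\emph{Counting.}
Start at $i=1$. While $i\le m$, take the last index $j$ with the colour of
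$i$, select $z_{ij}$, and continue from $i=j+1$. No colour is used twice. So
$w$ is a product of at most $K$ selected factors and at most $K+1$ of the
words $y_i$. We may therefore take $c_{d+1}=(2K+1)\cdot 2Nc$.
\end{proof}

Handing the minimizer's choices to the maximizer turns the theorem into a
statement about single matrices.

\begin{corollary}
\label{cor:single}
For every leaktight game there is $\mu\in(0,1]$ with the following property.
For every word $w$ and every $P\in\mats(w)$, some $(U,\tU)\in\emmon$ satisfies
$\tU=\supp P$ and $P(s,t)\ge\mu$ for all $(s,t)\in U$.
\end{corollary}
\begin{proof}
Define a game $G'$ in which the maximizer's states are $Q$ and the minimizer's
states form a copy of $Q$. Its letters are the pairs $(a,\delta)$. Such a
letter leads from $s$ to the copy of $t$ with probability $P^{a,\delta}(s,t)$,
and the minimizer's only action then leads to $t$. This game has the same
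extended Markov monoid $\emmon$ and the same $\nu$. In particular it is
leaktight. Let $c$ be its constant from Theorem~\ref{thm:lower}, and put
$\mu=\nu^c$.

The given $P$ is the only matrix of some word of $G'$. An element
$\bu\subseteq\emmon$ describing that word at cost $c$ has type $\{\supp P\}$,
and $P(s,t)\ge\mu$ for all $(s,t)\in R_\bu$. Any member of $\bu$ will do.
\end{proof}

\section{Correctness of the Algorithm}
\label{sec:correct}

We can now prove the main theorem of Kelmendi and Gimbert.

\begin{theorem}[{\cite[Theorem~4]{KG16}}]
\label{thm:main}
On a leaktight half-blind game, the belief monoid algorithm accepts if and
only if $\val(s_0)=1$.
\end{theorem}

The two implications are Theorems~\ref{thm:sound} and~\ref{thm:complete}.

\subsection{Soundness}

\begin{theorem}[Soundness]
\label{thm:sound}
If the game is leaktight and the algorithm accepts, then $\val(s_0)=1$.
\end{theorem}

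Say that a word $w$ \emph{realizes} $\bu\in\emon$ \emph{with error} $\epsilon$
if $\sigma(w)=\sigma(\bu)$ and $P(s,Q\setminus sR_\bu)\le\epsilon$ for all
$P\in\mats(w)$ and $s\in Q$.

\begin{lemma}
\label{lem:realize}
In a leaktight game, for every $\bu\in\emon$ and every $\epsilon>0$, some word
realizes $\bu$ with error $\epsilon$.
\end{lemma}

The theorem follows at once. Lemma~\ref{lem:basic}(c) provides $\bu$ with
$s_0R_\bu\subseteq F$. If $w$ realizes $\bu$ with error $\epsilon$, then
Lemma~\ref{lem:backward} with $D=Q\setminus F$ gives
$\PP_{s_0}^{w,\tau}(F)\ge1-\epsilon$ for every $\tau$.

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
The empty word and the letters realize the generators with error $0$. If $u,v$
realize $\bu,\bv$ with error $\epsilon/2$, then $uv$ realizes $\bu\bv$ with
error $\epsilon$. It remains to pass from an idempotent $\be$ that satisfies
the lemma to $\be^\#$.

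Put $R=R_\be$ and $N=N(\emmon)$, and take $\mu$ from
Corollary~\ref{cor:single}. Choose first $k\ge1$ and then $\eta>0$ such that
\[
  (1-\mu^N)^k\le\epsilon/2,\qquad kN\eta\le\epsilon/2,\qquad \eta<\mu.
\]
Let $w$ realize $\be$ with error $\eta$. We show that $w^{kN}$ realizes
$\be^\#$ with error $\epsilon$. The types agree by Lemma~\ref{lem:basic}(a).
Fix $P_1,\dots,P_{kN}\in\mats(w)$ and a state $q_0$, and consider the Markov
chain $q_0,\dots,q_{kN}$ whose $i$th step has matrix $P_i$.

Suppose that every step of the chain is an edge of $R$, and that some $q_j$ is
stable for $\be$. As $R$ is transitive and has a loop at $q_j$, we get
$q_0\edge{R}q_j\edge{R}q_{kN}$. So $(q_0,q_{kN})\in R_{\be^\#}$ by
Lemma~\ref{lem:stable}(b). The probability that some step is not an edge of
$R$ is at most $kN\eta\le\epsilon/2$. It thus suffices to show that the chain
avoids all stable states with probability at most $(1-\mu^N)^k$.

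Let $(U_i,\tU_i)\in\emmon$ be the pair given for $P_i$ by
Corollary~\ref{cor:single}. Then $\tU_i\in\sigma(w)=\sigma(\be)$. Also
$U_i\subseteq R$, because the entries of $P_i$ outside $R$ are at most
$\eta<\mu$. Split the steps into $k$ consecutive windows of length $N$. By
Lemma~\ref{lem:ramsey}, each window contains a nonempty interval of steps
$i+1,\dots,j$ for which
\[
  (E,\tE)=(U_{i+1},\tU_{i+1})\cdots(U_j,\tU_j)
\]
is idempotent. We have $E\subseteq R$ and $\tE\in\sigma(\be)$, so the
$E$-recurrent states are stable by Lemma~\ref{lem:stable}(a). From every
state, a path along $U_{i+1},\dots,U_j$ leads to one of them, and each edge of
this path has probability at least $\mu$. Hence, conditionally on any values
of $q_0,\dots,q_i$, the state $q_j$ is stable with probability at least
$\mu^N$. Applying this to the $k$ windows in turn gives the required bound.
\end{proof}

\subsection{Completeness}

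\begin{theorem}[Completeness]
\label{thm:complete}
If the game is leaktight and the algorithm rejects, then $\val(s_0)<1$.
\end{theorem}
\begin{proof}
Take $c$ from Theorem~\ref{thm:lower}. Let $w$ be any word, and let $\bu$
describe it at cost $c$. By Lemma~\ref{lem:basic}(c) there is $t\notin F$ with
$(s_0,t)\in R_\bu$. So some $P\in\mats(w)$ has $P(s_0,t)\ge\nu^c$, and the
corresponding strategy $\tau$ has $\PP_{s_0}^{w,\tau}(F)\le1-\nu^c$. As $c$
does not depend on $w$, we get $\val(s_0)\le1-\nu^c$.
\end{proof}

\section*{Conclusion}

In a leaktight game, the graph and the type of a product or an iteration are
determined by the graphs and types of its arguments, and the graph alone tells
whether an element is a witness. These two summaries therefore carry
everything that the belief monoid algorithm needs. As in~\cite{KG16}, the
theorem concerns a maximizer who plays deterministically. We have not
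addressed mixed strategies for him, nor the results of that paper on the
memory needed by the minimizer.

\end{document}
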